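# The Price of Urgency in Pool Testing with a Large Low-Risk Stratum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A laboratory must diagnose, without error, some urgent individuals and a large background population. Statuses are independent and tests are perfect. We let the background risk tend to zero and the expected number of background positives tend to infinity. In two situations we determine the least expected number of tests over all adaptive strategies, up to a vanishing fraction of the background's entropy.

First, suppose that the urgent risks are at least Ungar's cut-off $(3-\sqrt5)/2$. We obtain the whole trade-off between the number of tests and the mean time needed to finish the urgent stratum. We also show that, for a common urgent risk $x\in(1-1/\sqrt2,1/2)$, the entropy bound is asymptotically attained exactly when the background has at least $2(1-x)-h(x)$ bits of entropy per urgent individual.

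Second, suppose that urgent individuals of arbitrary risks arrive during the screening, each with a hard deadline, and that their time windows do not overlap. A risk $x\le1/2$ with a deadline of $d$ tests then costs the entropy $h(x)$ plus the least Kullback–Leibler divergence from $x$ to a multiple of $2^{-d}$.

**Keywords:** Pool Testing, Information Theory, Stratified Populations, Deadlines, Adaptive Strategies

## 1 Introduction

Brier, Dervishi, Géraud-Stewart, Naccache and Yifrach-Stav [2] made two observations about adaptive pool testing. High-risk individuals, who are tested inefficiently on their own, can be tested with 99% efficiency when mixed with a large low-risk stratum. Moreover, some positions in a testing tree always receive a result, and can be reserved for urgent cases.

These observations raise three questions. What is the best possible use of a low-risk stratum? How large must it be? What does a promised result cost? We answer them in the limit of a very low background risk, under the conditions stated below. The optimum often lies strictly above the entropy, so new lower bounds are needed as well as new algorithms.

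### 1.1 Urgency and Shannon Entropy

There are $m$ *urgent* individuals, with risks $x_1,\dots,x_m\in(0,1)$, and $n$ *background* individuals of risk $y$. A risk is a probability of being positive. Statuses are independent, and a pool is positive exactly when one of its members is. Strategies are adaptive, may be randomized, and must determine every status with certainty.

Logarithms are binary, $h$ is the binary entropy, and $D(x\|z)=x\log\frac xz+(1-x)\log\frac{1-x}{1-z}$. We write
$$q_i=1-x_i,\qquad B=nh(y),\qquad \gamma=\frac{3-\sqrt5}{2}\approx0.382 .$$
Asymptotic notation refers to **$y\to0$ and $ny\to\infty$**, uniformly in $m$, in the urgent risks and in the time constraints. Our lower bounds have no error term and hold for every $n$ and $y$.

Let $T$ be the total number of tests, and $\tau$ the number made until all urgent statuses are known. Let $T^*(s)$ be the infimum of $\mathbb ET$ subject to $\mathbb E\tau\le m+s$. The unconstrained optimum is $T^*=T^*(\infty)$. Put
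$$\Delta(z)=\sum_{i:\,x_i<z}D(x_i\|z),\qquad C(s)=\min_{\gamma\le z\le1/2}\Big(s\log\frac1z+\Delta(z)\Big).$$
If all $x_i\ge\gamma$, then $C(0)=0$ and $C$ is concave, with slopes between $1$ and $\log(1/\gamma)\approx1.388$.

**Theorem 1.** *Assume $x_i\ge\gamma$ for all $i$. Let $0\le s\le\infty$ and $\sigma=\min(s,C^{-1}(B))$. Then*
$$0\le T^*(s)-\big(m+\sigma+B-C(\sigma)\big)\le o(B).$$
*In particular, $T^*=m+C^{-1}(B)+o(B)$.*

Thus delaying the urgent stratum by $s$ tests buys $C(s)$ bits about the background. The background can even cost less than its entropy: if all $x_i=\gamma$ and $B=o(m)$, it adds only about $0.72B$ tests to the $m$ that are needed anyway.

**Theorem 2.** *Let $\lambda^*(x)=2(1-x)-h(x)$.*

1. *For arbitrary risks, $T^*\ge B+\sum_i h(\min(x_i,\frac12))$. Equality holds up to $o(B)$ if $B\ge\sum_{i:\,x_i<1/2}\lambda^*(x_i)$.*
2. *Let all $x_i$ equal $x\in(1-1/\sqrt2,\frac12)$, and let $B=\lambda m$ with $\lambda<\lambda^*(x)$. Then $T^*\ge B+mh(x)+\delta m$ for some $\delta=\delta(x,\lambda)>0$.*

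For hard deadlines, we divide time into slots, each holding at most one test. Individual $i$ becomes available at the start of a *window* of $d_i\ge1$ consecutive slots. Its status must be known by the end of the window, whatever the outcomes. The windows are fixed and pairwise disjoint, and the background is available from the start. Define
$$c_d(x)=h(x)+\min_{1\le j\le 2^{d-1}}D\big(x\,\big\|\,j2^{-d}\big).$$

**Theorem 3.** *For arbitrary risks and disjoint windows, every strategy meeting the deadlines has*
$$\mathbb ET\ge B+\sum_i c_{d_i}(x_i).$$
*If the windows lie within the first $B$ slots, this bound is attained up to $o(B)$ by a strategy that learns of each urgent individual only on arrival.*

We have $c_1(x)=1$, and $c_d(x)=1$ for $x\ge\frac12$. For $x\le\frac12$, round $x$ up to a multiple $\xi$ of $2^{-d}$ and use $D(x\|\xi)\le(\xi-x)^2/(\xi(1-\xi)\ln2)$. This gives
$$0\le c_d(x)-h(x)\le \frac{3\cdot4^{-d}}{\max(x,2^{-d})}.\tag{1}$$
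At $x=\gamma$, an immediate result costs $0.041$ tests more than the entropy. A result within three tests costs only $0.00015$ more.

### 1.2 Context and Related Work

**Known bounds.** The entropy bound is due to Sobel and Groll [14]. Ungar [15] proved that individual testing is optimal in a homogeneous population of risk at least $\gamma$, which is the statement conjectured in [2]. Yao and Hwang [17] studied the optimality of individual testing for unequal risks. At vanishing risk, binary splitting is optimal to first order [8]. Aldridge [1] obtained efficiency above 95% at every common risk up to $\frac12$.

For unequal risks below $\frac12$, the bounds of Li et al. [11] and Kealy et al. [9] were improved by Doger and Ulukus [6] to the entropy, plus three times the expected number of positives, plus one. For risks at least $\gamma$, that excess is more than $m$. The closest work to ours is [2], which gives efficient mixed algorithms but no lower bound beyond the entropy.

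Turnaround time under Dorfman testing is studied in [5]. The trade-off between delay and redundancy in source coding, where the encoder is not restricted to pool tests, is studied in [13].

**Borrowed ideas.** Algorithm $\mathcal M_1$ of [2] pools a high-risk individual with a low-risk companion, resolves the companion first, and re-pools the individual if the companion is positive. We combine this with successive decoding [4] and with the use of a channel code to locate a lone positive [3,12]. The trees of Section 4 adapt those of Knuth and Yao [10], and keeping each outcome equally likely is the principle of Horstein's scheme [7]. Lemma 1 is a version of the monotonicity theorem of Yao and Hwang [16].

The main new ingredients are the prediction inequality (Lemma 2) and the realization of dyadic trees by pools (Lemma 3).

## 2 Preliminaries

### 2.1 Diagnosed and Cleared Individuals

An individual is *diagnosed* when the history of tests determines its status. It is *cleared* once it has been in a negative pool. Changing an uncleared individual from negative to positive changes no past outcome. This has two consequences.

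- **(F1)** A negative individual is diagnosed only if it is cleared.
- **(F2)** Given the history and all other statuses, an uncleared individual of risk $x$ is negative with probability at most $1-x$.

The inequalities behind our lower bounds are linear in $\mathbb ET$ and $\mathbb E\tau$, so it suffices to prove them for deterministic strategies. For such a strategy, let $a_t$ be the conditional probability, given the past, that test $t$ is negative. Let $k_t$ be the number of uncleared urgent individuals in its pool. The chain rule and (F1) give
$$\mathbb E\sum_{t\le T}h(a_t)=B+\sum_ih(x_i),\qquad \mathbb E\sum_{t\le\tau}k_ta_t=\mathbb E\sum_{t\le T}k_ta_t=\sum_iq_i.\tag{2}$$

For $z\le\frac12$ we write $L=\log\frac1z$ and $w=\frac{1-z}{z}\ge1$. For all $p\in[0,1]$,
$$h(p)+p\log w=L-D(1-p\|z)\le L.\tag{3}$$

### 2.2 Lowering a Risk

**Lemma 1.** *If a risk $x_i$ is lowered, any strategy can be adapted without increasing $\mathbb ET$ or $\mathbb E\tau$, and without breaking a deadline.*

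*Proof.* Toss a coin $V$ such that the OR of $V$ and the status of $i$ is positive with the old probability. Run the old strategy as if this OR were the status of $i$.

If $V=0$, nothing changes. If $V=1$, answer "positive" to every pool containing $i$ without testing it, and use the slot of the first such pool to test $i$ alone. The old strategy cannot diagnose $i$ before that slot. No test is added and nobody is diagnosed later. ∎

### 2.3 Preparing the Background

Put $\ell=\log(1/y)$, $\mu=ny$ and $M=\lfloor1/(y\sqrt\ell)\rfloor$. Then $B\sim\mu\ell$ and $\log M\sim\ell$.

Divide the background into *blocks* of $M$ individuals, completing the last one with simulated individuals of risk $y$. Testing every block takes $\lceil n/M\rceil=o(B)$ tests. The number $N$ of positive blocks is binomial with mean $(1+o(1))\mu$, so
$$\mathbb E|N-\mu|=o(\mu).\tag{4}$$

Given these outcomes, the positive blocks are independent and identically distributed. Let $Z\ge1$ be the number of positives in one of them. Conditioning on its first positive gives $\mathbb E(Z-1)\le My\le\ell^{-1/2}$.

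*Halving* diagnoses a positive block by finding one positive through binary search, testing the remaining members together, and repeating if necessary. It takes at most $Z(\log M+3)$ tests. Its expected cost is therefore at most $(1+o(1))\ell$, and the event $Z\ge2$ contributes only $o(\ell)$.

## 3 Stratified Population Algorithms

We first describe a family of algorithms, valid for arbitrary risks. We then compute their cost and prove the matching lower bounds.

### 3.1 Algorithm $\mathcal P_z$

Fix $z\in[\gamma,\frac12]$. Call an urgent individual $i$ *eligible* if $x_i<z$, and in that case put
$$f_i=\frac{z-x_i}{q_i}\le\frac12,\qquad I_i=f_iL+(1-f_i)D(x_i\|z).$$
The OR of a Bernoulli($f_i$) bit with the status of $i$ is positive with probability $z$. The quantity $I_i$ is the mutual information between the bit and the OR, and $f_i\le I_i\le1$. Summing over eligible individuals, define
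$$W(z)=\sum\frac{f_i}{1-f_i}=\sum\frac{z-x_i}{1-z},\qquad K(z)=\sum\frac{I_i}{1-f_i}=LW(z)+\Delta(z).$$
Let $\ell'=\log M+2\ell^{2/3}\sim\ell$.

The algorithm tests the blocks and puts the eligible individuals in a queue. It then repeats the following *round*, as long as an undiagnosed positive block remains and the $I_i$ in the queue sum to at least $\ell'$.

1. Take a positive block, and draw individuals from the queue until their $I_i$ sum to a value in $[\ell',\ell'+1]$.
2. Test each drawn individual $i$ with random *companions* from the block. Each member is a companion of $i$ independently with probability $f_i$.
3. Find a member that maximizes the likelihood of being the only positive of the block. Test it alone, and test the rest of the block together. If the outcomes are not $(+,-)$, diagnose the block by halving.
4. If all companions of $i$ are negative, its test in step 2 gives its status. Otherwise *re-pool* it, that is, return it to the queue.

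After the last round, the remaining urgent individuals are tested alone. The remaining blocks are then diagnosed by halving.

All results are certain. No outcome so far depends on the status of a re-pooled individual, so the queue always consists of independent individuals with their original risks.

### 3.2 Complexity Analysis

**Proposition 1.** *If $K(z)\le B$, then $\mathcal P_z$ satisfies*
$$\mathbb E\tau\le m+W(z)+o(B),\qquad \mathbb ET\le m+W(z)+B-K(z)+o(B).$$

*Proof.* **Cost of step 3.** Suppose $Z=1$. For a member $v$ of the block and a drawn individual $i$, define $\Lambda_{v,i}$ by the following table.

| | test of $i$ positive | test of $i$ negative |
|---|---|---|
| $v$ is a companion of $i$ | $1/z$ | $0$ |
| $v$ is not | $x_i/z$ | $q_i/(1-z)$ |

The likelihood of $v$ is proportional to $\prod_i\Lambda_{v,i}$, and for each $v$ the factors are independent.

For a negative member each factor has mean $1$. By Markov's inequality and a union bound, the probability that some negative member has $\sum_i\log\Lambda_{v,i}\ge\log M+\ell^{2/3}$ is at most $2^{-\ell^{2/3}}$.

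For the positive member, $\log\Lambda_{v,i}$ has mean $I_i$ and second moment $O(I_i)$. To see the latter, let $\Lambda$ have the law of the factor of a negative member. The second moment is $\mathbb E[\Lambda\log^2\Lambda]$, while $I_i\ln2=\mathbb E[\Lambda\ln\Lambda-\Lambda+1]$. The ratio of the two integrands is bounded on $[0,3]$, which contains all values of $\Lambda$.

By Chebyshev's inequality, the sum for the positive member exceeds $\log M+\ell^{2/3}$ with probability $1-O(\ell^{-1/3})$. Halving is thus needed with probability $o(1)$. Adding the contribution of $Z\ge2$, step 3 costs $o(\ell)$ per round in expectation, and $o(B)$ in all.

**Re-poolings.** Let $R$ count the re-poolings so far, and let $\Omega$ be the sum of $f_i/(1-f_i)$ over the queue. Initially $R+\Omega=W(z)$. Given $Z$, a drawn individual is re-pooled with a probability $p_i\in[f_i,Zf_i]$. It changes $R+\Omega$ on average by
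$$\frac{p_i-f_i}{1-f_i}\le2(Z-1)I_i.$$
The expected increase per round is therefore at most $o(\ell)$. At the end, $\mathbb ER\le W(z)+o(B)$. Exactly $m+R$ tests contain an urgent individual, and the bound on $\mathbb E\tau$ follows.

**Number of rounds.** Let $N_1$ be the number of rounds, and let $\Phi$ be the sum of $I_i/(1-f_i)$ over the queue. Initially $\Phi=K(z)$. A round lowers $\Phi$ by at most $2(\ell'+1)$. Since $p_i\ge f_i$, the conditional mean of this decrease is at most $\ell'+1$.

Centre each decrease by its conditional mean. Let $\Xi$ be the largest absolute value of the resulting martingale during the first $\lfloor\mu\rfloor$ rounds. Doob's inequality gives $\mathbb E\Xi=O(\ell\sqrt\mu)=o(B)$.

Either $N_1\ge\min(N,\mu)$, or the rounds stopped earlier because the queue was too short. In the second case $\Phi<2\ell'$ at the end, so
$$N_1(\ell'+1)\ge K(z)-2\ell'-\Xi.$$
Using (4) and $K(z)\le B\sim\mu\ell$ for the first case, we obtain $\ell\,\mathbb EN_1\ge K(z)-o(B)$.

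The final halving thus costs at most $(1+o(1))\ell\,\mathbb E(N-N_1)\le B-K(z)+o(B)$ in expectation. ∎

### 3.3 Optimality

In $\mathcal P_z$, no pool contains two urgent individuals. A competing strategy may pool several, and may use the background to alter their conditional risks. The next lemma controls all such strategies. Its proof is in Appendix A.

**Lemma 2 (prediction inequality).** *If all $x_i\ge\gamma$, every deterministic strategy satisfies*
$$\mathbb E\sum_{t\le\tau}\max(a_t,1-a_t)\ge\sum_iq_i.$$

In words, an observer who always guesses the likelier outcome is right, on average, at least once per negative urgent individual. A fast strategy must therefore have predictable tests, and predictable tests carry less than one bit.

*Proof of Theorem 1.* **Lower bound.** Fix $z\in[\gamma,\frac12]$. By Lemma 1 we may replace each $x_i$ by $\min(x_i,z)$. This leaves $\Delta(z)$ unchanged and keeps all risks at least $\gamma$.

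For $t\le\tau$, apply (3) with $p=\max(a_t,1-a_t)$. For $t>\tau$, use $h(a_t)\le1$. By (2) and Lemma 2,
$$B+\sum_ih(x_i)+\log w\sum_iq_i\le L\,\mathbb E\tau+\mathbb E(T-\tau).$$
By (3), the left side equals $B+mL-\Delta(z)$. Hence
$$(\mathbb ET-m)+(L-1)(\mathbb E\tau-m)\ge B-\Delta(z).\tag{5}$$

Since $\tau\le T$, we get $L(\mathbb ET-m)+\Delta(z)\ge B$ for every $z$. Taking $z=\gamma$ shows $\mathbb ET\ge m$, and minimizing over $z$ then shows $\mathbb ET\ge m+C^{-1}(B)$. If $s$ is finite, using $\mathbb E\tau\le m+s$ in (5) also gives $\mathbb ET\ge m+s+B-C(s)$. These two bounds cover both possible values of $\sigma$.

**Upper bound.** The function $W$ is continuous and nondecreasing, with $W(\gamma)=0$, and
$$\frac{d}{dz}\Big(\sigma\log\frac1z+\Delta(z)\Big)=\frac{W(z)-\sigma}{z\ln2}.$$
So the minimum defining $C(\sigma)$ is attained at a solution of $W(z)=\sigma$, or at $z=\frac12$ if $\sigma>W(\frac12)$. In both cases
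$$W(z)\le\sigma,\qquad K(z)\le C(\sigma)\le B,\qquad K(z)-W(z)=C(\sigma)-\sigma .$$
By Proposition 1, $\mathcal P_z$ has the required value of $\mathbb ET$, and $\mathbb E\tau\le m+\sigma+\eta$ for some $0<\eta=o(B)$.

To remove $\eta$, run $\mathcal P_z$ only with probability $\sigma/(\sigma+\eta)$. Otherwise test the urgent individuals alone and then treat the background as in Section 2.3, which gives $\tau=m$ and $\mathbb ET\le m+B+o(B)$. The mixture has $\mathbb E\tau\le m+\sigma$. Since $C(\sigma)-\sigma\le\sigma$, the bound on $\mathbb ET$ grows by at most $\eta+o(B)$. ∎

*Remark 1.* The constant $\gamma$ cannot be lowered. At any smaller common risk, pairwise testing uses fewer than $m$ tests by an amount linear in $m$ [15,2]. Thus $T^*<m$ when $m$ is large and $B/m$ is small.

### 3.4 The Cut-off Point for the Entropy Bound

*Proof of Theorem 2.* For the lower bound in part 1, lower each risk to $\min(x_i,\frac12)$ by Lemma 1 and apply (2). For the upper bound, take $z=\frac12$ in Proposition 1, noting that
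$$K(\tfrac12)=\sum_{x_i<1/2}\lambda^*(x_i),\qquad m+W(\tfrac12)-K(\tfrac12)=\sum_ih(\min(x_i,\tfrac12)).$$

For part 2, let $q=1-x$, so that $q^2<\frac12$. Take $z<\frac12$ with $2\log w\le1-h(q^2)$. Then every test satisfies
$$h(a_t)+k_ta_t\log w\le L.$$
For $k_t\le1$ this follows from (3). For $k_t\ge2$, (F2) gives $h(a_t)\le h(q^2)$ and $k_ta_t\le k_t2^{-k_t/2}<2$, so the left side is at most $1$.

Summing and using (2),
$$\frac{\mathbb ET}{m}\ge\frac{\lambda+h(x)+q\log w}{L}.$$
As $z\uparrow\frac12$, the ratio $\log w/(L-1)$ tends to $2$. Since $2q>\lambda+h(x)$, the right side exceeds $\lambda+h(x)$ for $z$ close enough to $\frac12$. ∎

*Remark 2.* Take a common risk $x\in[\gamma,\frac12)$ and $B=\lambda m$, with $0<\lambda\le\lambda^*(x)$. Theorem 1 says that $T^*/m$ tends to the solution $\theta\in[1,2(1-x)]$ of
$$\theta\,h\Big(\frac{1-x}{\theta}\Big)=h(x)+\lambda .$$
For $x=0.4$ the cut-off is $\lambda^*\approx0.229$. At $\lambda=0.1$ the optimum is about $1.08m$. It lies strictly between the entropy, $1.071m$, and the cost $1.1m$ of treating the strata separately.

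## 4 Algorithms for Hard Deadlines

Algorithm $\mathcal P_z$ may keep an individual waiting for several rounds. We now build a tree that always gives a result within $d$ tests, and then insert such trees into the screening of the background.

### 4.1 Basic Algorithm $\mathcal U_{\xi,d}$

Give the members of a positive block independent uniform *labels* in $[0,1)$. A set of labels stands for the members carrying them. All label sets below are finite unions of half-open intervals, and $|\cdot|$ denotes length.

Let $A$ be an urgent individual, $S$ a nonempty label set, and $\xi\in(0,\frac12]$ a multiple of $2^{-d}$. Put $\nu=\xi$ if $A$ is positive and $\nu=1-\xi$ otherwise.

**Lemma 3.** *There is a procedure that makes $t\le d$ tests and returns a set $S'\subseteq S$, with the following properties.*

1. *It diagnoses $A$, however many positives the block contains.*
2. *On every run, $t=\log(|S|/|S'|)+\log(1/\nu)$.*
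3. *If the block has exactly one positive and its label is in $S$, then that label is in $S'$.*

*Proof.* After $t$ tests, the procedure holds a multiple $v\in[0,1]$ of $2^{t-d}$ and two sets $S_+,S_-$. With $u=2^{-t}|S|$, they satisfy
$$|S_+|=u\,\frac v\xi,\qquad |S_-|=u\,\frac{1-v}{1-\xi},\tag{6}$$
and $S_-\subseteq S_+$ whenever $v>0$. Initially $v=\xi$ and $S_+=S_-=S$.

The procedure stops when $v=0$, returning $S_-$, or when $v=1$, returning $S_+$. This happens by $t=d$, when $v$ must be an integer. There are two moves.

**Move (a), for $0<v\le\frac12$.** Choose $F\subseteq S_-$ with $|F|=\frac u2\cdot\frac{1-2v}{1-\xi}$. Test $A$ together with $F$.

- If the test is positive, replace $(v,S_+,S_-)$ by $(2v,S_+,F)$.
- If it is negative, replace it by $(0,\emptyset,S_-\setminus F)$.

**Move (b), for $\frac12<v<1$.** Let $v_1$ and $v_2$ be $v$ rounded down and up to multiples of $2^{t+1-d}$. Then $v_1+v_2=2v$. Here $t\le d-2$, so $\frac12$ is such a multiple, and $\xi\le\frac12\le v_1\le v_2\le1$. Choose $F\subseteq S_+$ with
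$$|F\cap S_-|=\frac u2\cdot\frac{1-v_1}{1-\xi},\qquad |F\setminus S_-|=\frac u2\cdot\frac{v_1-\xi}{\xi(1-\xi)}.$$
This is possible: these quantities and their analogues for $v_2$ are nonnegative, and they add up to $|S_-|$ and $|S_+\setminus S_-|$ respectively. Test, without $A$, all members whose labels are outside $S_+\setminus F$.

- If the test is positive, pass to $(v_1,F,S_-\cap F)$.
- If it is negative, pass to $(v_2,S_+\setminus F,S_-\setminus F)$.

Both moves preserve (6) and the inclusion.

We now check property 1. The value $v=0$ is reached only by a negative test containing $A$. The value $v=1$ is reached in two ways. One is a positive outcome of move (a) at $v=\frac12$, where $F$ is empty and $A$ is tested alone.

The other is a negative outcome of move (b). The first move is of type (a), so there has been a last such move, with a set $F^*$ and a positive outcome. Since then, $S_-=F^*\cap S_+$ has held. At $v=1$ the set $S_-$ is empty by (6), so $F^*$ lies outside the final $S_+$. All its members were therefore in the final, negative pool. Only $A$ can explain the earlier positive outcome.

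Property 2 now follows from (6). For property 3, induction on the moves shows that the positive label stays in $S_+$ if $A$ is positive, and in $S_-$ if $A$ is negative. ∎

```
A with [0,1/5) --(+)--> [0,1/3) --(+)--> A alone --(+)--> A positive
      |                    |                |
     (-)                  (-)              (-)
      |                    |                |
  A negative           A positive       A negative
```

**Fig. 1.** Algorithm $\mathcal U_{3/8,3}$ with $S=[0,1)$. If $A$ has risk $3/8$ and the block has one positive, each test is positive with probability exactly $\frac12$ given the previous outcomes.

### 4.2 Compound Algorithm

Replace each $d_i$ by $\min(d_i,\lceil\sqrt\ell\rceil)$. The hypothesis on the windows gives $m\le B$, so by (1) this increases $\sum_ic_{d_i}(x_i)$ by $o(B)$. Let $\xi_i$ be a multiple of $2^{-d_i}$ attaining the minimum in $c_{d_i}(x_i)$. The algorithm has three phases.

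**Opening.** Test the blocks. An urgent individual who arrives is tested alone at once.

**Main phase.** Take the positive blocks in turn, starting each with $S=[0,1)$. While $|S|>1/M$, perform one of two steps.

- If individual $i$ arrives in the current slot, run $\mathcal U_{\xi_i,d_i}$ and replace $S$ by $S'$.
- Otherwise test one half of $S$. Keep that half if the test is positive, and the other half if not.

Since the windows are disjoint, nobody arrives while a tree is running.

**Closing.** For each positive block, test individually the members labelled in its final set $S$, and test all the others together. If that pool is positive, use halving. New arrivals are again tested alone at once.

By Lemma 3, all deadlines are met and all results are certain.

### 4.3 Complexity Analysis and Optimality

*Proof of Theorem 3.* **Upper bound.** The block tests cost $o(B)$. During the opening, an arrival with $d_i=1$ costs exactly $c_1(x_i)$. Every other arrival is followed by a block test within its window, so there are $o(B)$ of them.

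In the main phase, sum property 2 of Lemma 3 over all steps. The number of tests is exactly
$$\sum_{\text{positive blocks}}\log\frac1{|S_{\rm final}|}+\sum_{i\text{ served in this phase}}\log\frac1{\nu_i}.$$
Each term of the first sum lies between $\log M$ and $\log M+\lceil\sqrt\ell\rceil$, so this sum has mean $B+o(B)$. In the second sum, $\log(1/\nu_i)$ is nonnegative and has mean $c_{d_i}(x_i)$. It equals $1$ when $d_i=1$, as in the opening.

The main phase lasts at least $N\log M$ slots. At most $(B-N\log M)^++1$ individuals arrive afterwards, and by (4) this number has mean $o(B)$.

Finally, consider the closing of a block. Its final set $S$ does not depend on the labels of its negative members. On average at most one of them is labelled in $S$, since $|S|\le1/M$. By property 3, halving is needed only if $Z\ge2$. Closing thus costs $o(\ell)$ per block in expectation, and $o(B)$ in all.

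Adding the phases gives $\mathbb ET\le B+\sum_ic_{d_i}(x_i)+o(B)$.

**Lower bound.** We return to the original deadlines. By Lemma 1 we may assume that all $x_i\le\frac12$, and we may take the strategy to be deterministic. By (2),
$$\mathbb ET-B-\sum_ih(x_i)=\mathbb E\sum_{t\le T}\big(1-h(a_t)\big),$$
and all terms on the right are nonnegative.

Condition on the history before the window of $i$. This individual still has risk $x_i$. The possible outcome strings $\omega$ within the window form a prefix code with lengths at most $d_i$, and each string determines the status of $i$.

Let $\xi$ be the sum of $2^{-|\omega|}$ over the strings for which $i$ is positive. By Kraft's inequality, the sum over the other strings is at most $1-\xi$. Hence $\xi$ is a multiple of $2^{-d_i}$ in $(0,1)$. By the chain rule and the log-sum inequality, the window contributes
$$\sum_\omega \mathbb P(\omega)\log\frac{\mathbb P(\omega)}{2^{-|\omega|}}\ \ge\ D(x_i\|\xi)\ \ge\ D\big(x_i\,\big\|\min(\xi,\tfrac12)\big)\ \ge\ c_{d_i}(x_i)-h(x_i).$$
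The windows are disjoint, so these contributions add. ∎

## 5 Open Questions

- Our error terms decay only as powers of $1/\log(1/y)$. The algorithms therefore do not replace those of [2] at practical background risks. How close can one get to the lower bounds at a fixed $y$?
- What is the optimum for a common risk $x<\gamma$ when $B<\lambda^*(x)m$? For $x\le1-1/\sqrt2$, we do not know the least background that allows the entropy bound to be attained.
- What replaces Theorem 3 when windows overlap, so that urgent individuals compete for slots?

## Appendix A. Proof of the Prediction Inequality

By (2), we must show that $\mathbb E\sum_{t\le\tau}(\max(a_t,1-a_t)-k_ta_t)\ge0$. A term can be negative only if $k_t=2$ and $a_t>\frac13$. We use a potential to show that later tests compensate for these terms.

**Constants.** Put
$$\phi=1-\gamma\approx0.6180,\quad \kappa=2\phi-1\approx0.2361,\quad b=\gamma/2\approx0.1910,\quad r=\phi-b\approx0.4271 .$$
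Every $q_i$ is at most $\phi$, and
$$\phi^2=\gamma,\qquad r=1-3b,\qquad \frac{\kappa}{1+\kappa}=b,\qquad r-b\kappa=\gamma,\qquad 2\gamma+\kappa=1.$$

**Marked pairs.** All probabilities below are conditional on the current history. We maintain a family of disjoint *marked* pairs $\{A,A'\}$ of uncleared urgent individuals, each with $Q=q_Aq_{A'}>\frac13$. The family is initially empty.

Given the statuses of everybody outside a pair, consider which of the pair's four configurations are consistent with the history. Call the pair *bound* if exactly $(+,-)$, $(-,+)$ and $(+,+)$ are consistent. For a fixed history, this event depends only on the outside statuses.

Let $\varepsilon$ be the probability that the pair is not bound, and put
$$\beta=\frac{3Q-1}{1-Q}\in(0,\kappa].$$
The *value* of a marked pair is $\beta$ if it is bound and $-1$ otherwise. An unmarked pair has value $0$. The *credit* of a marked pair is its mean value,
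$$\psi=\beta(1-\varepsilon)-\varepsilon\le\kappa-\varepsilon.$$

Let $\Psi$ be the total credit. After every test we unmark all pairs of nonpositive credit, which cannot lower $\Psi$. Thus every marked pair has $\varepsilon<\beta/(1+\beta)\le b$ before each test.

Initially $\Psi=0$. At time $\tau$ no pair can be bound, so $\Psi=0$ again. It therefore suffices to prove that each test, with $a=a_t$, $k=k_t$ and new total credit $\Psi'$, satisfies
$$\Psi-\mathbb E\Psi'\le\max(a,1-a)-ka.\tag{7}$$

If a marked pair has no member in the pool, the test does not change whether it is bound. Its credit is then unchanged in expectation. We need only consider the $j$ marked pairs that meet the pool, and any newly marked pair.

**Probability estimates.** Given the outside statuses, a member $A$ of a bound pair is negative with probability
$$\rho=\frac{q_A-Q}{1-Q}\le1-\frac{\gamma}{1-Q}=1-b(3+\beta)=r-b\beta.$$
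If the pair is not bound, this probability is at most $\phi=r+b$, by (F2).

Order the $j$ pairs arbitrarily, and choose a member $A_l$ of the $l$-th pair that lies in the pool. Let $u_l$ be the probability that $A_1,\dots,A_l$ are all negative. Conditioning on the statuses outside the $l$-th pair gives the first two bounds below, and (F2) gives the third:
$$u_1\le r-b\psi_1,\qquad u_l\le r\,u_{l-1}+b\,\varepsilon_l,\qquad a\le\phi^{k-l}u_l.\tag{8}$$

**Case $j=0$.** Here $a\le\phi^k$. The right side of (7) is nonnegative if $k\le1$, and also if $k=2$ and $a\le\frac13$. It is nonnegative for $k\ge3$ as well, because $(k+1)\phi^k\le4\phi^3<1$. In these cases we mark nothing.

If $k=2$ and $a>\frac13$, the two individuals have $Q\ge a>\frac13$. Mark them if the outcome is positive. Let $G$ be the event that, before the test, all four of their configurations are consistent and the rest of the pool is negative. Write $g=\mathbb P(G)$, so that $a=gQ$.

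With probability $g(1-Q)$, the event $G$ occurs and the test is positive, in which case the pair is bound. Outside $G$ its value is at least $-1$. Hence
$$\mathbb E\Psi'-\Psi\ge\beta g(1-Q)-(1-g)=3a-1,$$
which implies (7).

**Case $1\le j\le3$.** Unmark all $j$ pairs. It suffices to show that $(k+1)a+\sum_l\psi_l\le1$.

The sequence $(k+1)\phi^k$ decreases for $k\ge1$, and $k\ge j$. So (8) gives
$$(k+1)a\le(j+1)u_j\le(j+1)\Big(r^{j-1}(r-b\psi_1)+b\sum_{l=2}^j\varepsilon_l\Big).$$
Now use $(j+1)b<1$, $\psi_1\le\kappa$, and $\psi_l\le\kappa-\varepsilon_l$ for $l\ge2$. We obtain
$$(k+1)a+\sum_l\psi_l\le(j+1)r^{j-1}\gamma+j\kappa .$$
The right side equals $1$ for $j=1$. It is less than $0.97$ for $j=2$ and less than $0.99$ for $j=3$.

**Case $j\ge4$.** Keep the $j$ pairs marked if the outcome is positive, and unmark them otherwise. Let $G_l$ be the event that all members of the pool other than $A_l$ are negative.

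Apply (8) to three of the other pairs, and (F2) to the remaining $k-4$ uncleared urgent members. Since every $\varepsilon$ is less than $b$,
$$\mathbb P(G_l)\le\phi^{k-4}\big(r^3+b^2(1+r)\big)<0.13\,\phi^{k-4},\qquad a\le\phi\,\mathbb P(G_l).$$

We claim that the $l$-th pair $\{A,A'\}$, with $A=A_l$, loses at most $\mathbb P(G_l)$ in expected value. If it is not bound, its value cannot fall. If it is bound and both members are in the pool, the test is positive and the pair stays bound.

It remains to consider a bound pair with only $A$ in the pool. Then $G_l$ depends only on the outside statuses, and the value can change only on $G_l$. There it passes from $\beta$ to $0$ with probability $\rho$, and otherwise to at least $-1$. The mean loss is at most
$$1+\beta-\rho=\frac{q_A(3q_{A'}-1)}{1-Q}\le3\phi-1<1,$$
because $1-Q\ge\phi\ge q_A$. This proves the claim.

Consequently,
$$(k+1)a+\Psi-\mathbb E\Psi'\le0.13\,\phi^{k-4}\big((k+1)\phi+k\big).$$
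The right side decreases for $k\ge4$ and is less than $0.93$ at $k=4$. So (7) holds in all cases, and Lemma 2 follows. ∎
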